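# Near-Optimally Conditioned Brunovsky Transformations with Dummy Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can appending decoupled integrator chains improve the conditioning of a Brunovsky transformation? For every controllable system with fewer inputs than states, the best condition number attainable this way equals, up to powers of the controllability index, the largest pseudoinverse norm of its finite-horizon constraint matrices. An explicit construction achieves this without optimization. Dummy chains never help when the controllability indices are generic. With $g$ distinct indices, omitting them raises the optimum $\kappa$ to at most $g\kappa^{1+\lceil\log_2 g\rceil}$. For a five-input family, they lower the optimum from order $\varepsilon^{-3}$ to $O(\varepsilon^{-2})$.

## 1. Introduction

Every controllable linear system is feedback equivalent to a set of independent integrator chains (Brunovský, 1970). This form can speed up model predictive control (Yang et al., 2025), provided that the change of state coordinates is well conditioned. Yang and Jones (2025) parametrize the transformations and search among them by local optimization. Their method does not say how small the condition number can be, or how close the search comes to that value.

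In this paper, we append some integrator chains to the plant before transforming it. Each has its own input and is not coupled to the plant. If these chains start at rest and carry a separate positive definite quadratic cost, they do not alter the solution of an optimal control problem. They are also already in Brunovsky form. *Can the enlarged system have a better conditioned transformation than the plant alone?*

It can, by an unbounded factor. With dummy chains allowed, we also determine the optimum up to powers of the controllability index. It is given by singular values of the block Toeplitz matrices whose ranks determine the controllability indices. The same singular values bound the original optimum from both sides, for all indices.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\kappa(T)=\|T\|\|T^{-1}\|$, and $M^\dagger$ is the pseudoinverse. Vertical stacking is written $\operatorname{col}$. The orthogonal complement of $\mathcal V$ in $\mathcal U$ is $\mathcal U\ominus\mathcal V$. Vector polynomials carry the Euclidean inner product of their coefficients, and $[f]_j$ is the coefficient of $s^j$ in $f$.

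## 2. Roadmap

0. Section 3 defines the constant $\tau$ that governs the problem and reviews earlier work.
1. Section 4.1 constructs a transformation with dummy chains and proves that it is nearly optimal.
2. Section 4.2 removes the dummy chains and bounds the resulting loss.
3. Section 5 gives systems for which a loss is unavoidable. On the same systems, minimizing the $\omega$-condition number can be arbitrarily far from minimizing $\kappa$.

## 3. Preliminaries

Throughout, $\Sigma=(A,B)$ is a real controllable system $x^+=Ax+Bu$ with $n$ states, $m<n$ inputs and $\operatorname{rank}B=m$. Its controllability indices are $\mu=\mu_1\ge\dots\ge\mu_m$, so $\mu\ge2$. They take $g$ distinct values. The generic case is $\mu_1-\mu_m\le1$.

### 3.1 Brunovsky Transformations and Dummy Chains

The chain $J_l$ has states $z_0,\dots,z_{l-1}$, with $z_j^+=z_{j+1}$ for $j<l-1$ and $z_{l-1}^+$ equal to its input. The Brunovsky form of $\Sigma$ is $(A_b,B_b)=\bigoplus_iJ_{\mu_i}$. A Brunovsky transformation is an invertible $T$ such that
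$$T(A+BF)T^{-1}=A_b,\qquad TBG=B_b$$
for some $F$ and some invertible $G$. These equations give $\|BF\|\le\|A\|+\kappa(T)$ and $\kappa(G)\le\|B\|\|B^\dagger\|\kappa(T)$, so we concentrate on $T$. Define
$$\kappa_\star(\Sigma)=\inf_T\kappa(T),\qquad \kappa_+(\Sigma)=\inf_{\Sigma'}\kappa_\star(\Sigma\oplus\Sigma'),$$
where $\Sigma'$ runs over finite, possibly empty, direct sums of chains. Thus $\kappa_+\le\kappa_\star$.

### 3.2 Finite-Horizon Constraint Matrices

Write $x\to x'$, and call the pair a *transition*, if $x'-Ax\in\operatorname{range}B$. Choose $E,H\in\mathbb R^{(n-m)\times n}$ such that $[E\ \ H]$ has orthonormal rows and
$$x\to x'\iff Ex'=Hx.$$
Then $\|Ex'-Hx\|$ is the distance from $(x,x')$ to the subspace of transitions.

Let $\mathcal P_k$ be the space of $\mathbb R^n$-valued polynomials of degree less than $k$. Define the block bidiagonal Toeplitz matrix $M_k$ by
$$M_kh=(sE-H)h,\qquad h\in\mathcal P_k.$$
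It is the constraint matrix of an optimal control problem with fixed endpoints, after the inputs are eliminated. Its kernel $\mathcal Z_k$ consists of the rest-to-rest trajectories
$$0\to[h]_{k-1}\to\dots\to[h]_0\to0.$$
We call $\|M_kh\|$ the *defect* of $h$. Put $\mathcal Z_{-1}=\mathcal Z_0=\{0\}$, and note that $\mathcal Z_k+s\mathcal Z_k\subseteq\mathcal Z_{k+1}$.

The rest-to-rest trajectories of $J_l$ are the polynomial multiples of $(1,s,\dots,s^{l-1})^\top$. This gives the classical formula (Forney, 1975)
$$\dim\mathcal Z_k-\dim\mathcal Z_{k-1}=\#\{i:\mu_i\le k\}.\tag{1}$$
Hence $\dim\mathcal Z_{\mu-1}=m\mu-n$, and $M_{\mu-1}$ has full row rank $\mu(n-m)$. We define
$$\tau=\max_{1\le k<\mu}\|M_k^\dagger\|.\tag{2}$$
Equivalently, $\tau$ is the least constant with $\operatorname{dist}(h,\mathcal Z_k)\le\tau\|M_kh\|$ for all $k<\mu$ and $h\in\mathcal P_k$. Since $0<\|M_k\|\le\sqrt2$, we have $\tau\ge1/\sqrt2$.

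### 3.3 Morphisms and Liftings

A *morphism* between two systems is a linear map of their state spaces that sends transitions to transitions. Morphisms are closed under composition and linear combination. The transitions form a space of dimension $n+m$. An invertible morphism between systems with equally many inputs is therefore a feedback equivalence, and its inverse is a morphism.

**Fact 1.** *The morphisms $J_k\to\Sigma$ are the matrices with columns $[h]_0,\dots,[h]_{k-1}$, where $h\in\mathcal Z_k$. In particular, a morphism $J_k\to J_l$ is zero if $l>k$ and a multiple of the identity if $l=k$.*

This holds because the transitions of $J_k$ are spanned by the steps of $0\to e_{k-1}\to\dots\to e_0\to0$.

A *lifting* of $\Sigma$ is a pair of morphisms $X:\Sigma\to\tilde\Sigma$ and $Y:\tilde\Sigma\to\Sigma$ with $YX=I$, where $\tilde\Sigma$ is a sum of chains. Its *cost* is $\|X\|\|Y\|$. Similar pairs underlie the inclusion principle of Ikeda et al. (1984). A Brunovsky transformation $T$ of $\Sigma\oplus\Sigma'$ gives a lifting of cost at most $\kappa(T)$:
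$$X=T\begin{bmatrix}I\\0\end{bmatrix},\qquad Y=\begin{bmatrix}I&0\end{bmatrix}T^{-1}.\tag{3}$$

### 3.4 Earlier Work on Conditioning

Yang and Jones (2025) minimize $\omega(T)\omega(G^{-1})$, where $\omega$ is the arithmetic mean of the singular values divided by their geometric mean. Demmel (1983) gave near-optimal scalings of block-diagonalizing transformations, and Doğan et al. (2025) proved geodesic convexity for block-diagonal preconditioning. In both settings the decomposition into blocks is fixed. Here it must also be chosen once $g>1$.

Mehrmann and Xu (1997) analyzed the conditioning of multi-input pole placement. Van Dooren and Dopico (2018) used singular values of block Toeplitz matrices to bound perturbations of generic minimal bases. Neither work determines $\kappa_\star$.

In Hilbert space, Williams (1976) related similarity to a Jordan operator to closed-range conditions, and Kwon and Treil (2009) studied similarity to the backward shift. The benefit of an extra summand has an analogue in Banach spaces. A separable space with the bounded approximation property is complemented in a space with a basis (Pełczyński, 1971), but need not have a basis itself (Szarek, 1987).

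## 4. Main results

We first build a lifting from an orthonormal basis of rest-to-rest trajectories. It generally uses more chains than the Brunovsky form of $\Sigma$. The linear relations among these chains form another well-conditioned system of chains, which supplies the dummy part.

### 4.1 Transformation with Dummy Chains

**Theorem 2.** *Let $\Sigma_d$ contain, for each $i$, one chain of each length $\mu_i+1,\dots,\mu$. Steps (a–c) below give a Brunovsky transformation $T$ of $\Sigma\oplus\Sigma_d$ with $\kappa(T)\le14\mu^{5/2}\tau$. Conversely, for any controllable $\Sigma'$, possibly empty, every Brunovsky transformation of $\Sigma\oplus\Sigma'$ has condition number at least $\tau/\mu$. Hence*
$$\frac{\tau}{\mu}\le\kappa_+(\Sigma)\le14\,\mu^{5/2}\,\tau.\tag{4}$$

The factors in (4) depend on the system only through $\mu$. The construction is as follows.

**(a)** Choose an orthonormal basis $\{q_\nu\}$ of $\mathcal Z_\mu$ with $q_\nu\in\mathcal Z_{l_\nu}\ominus\mathcal Z_{l_\nu-1}$. Let $\tilde\Sigma=\bigoplus_\nu J_{l_\nu}$, with coordinates $z_{\nu,j}$ for $0\le j<l_\nu$, and put
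$$Yz=\sum_{\nu,j}z_{\nu,j}[q_\nu]_j.$$
For $f_0,\dots,f_{\mu-1}\in\mathcal Z_\mu$, let $\operatorname{st}(f_j)$ denote the state of $\tilde\Sigma$ with $z_{\nu,j}=\langle q_\nu,f_j\rangle$.

**(b)** Let $\mathcal W_k=(sE-H)\mathcal P_k$, and let $\Pi_k$ be the orthogonal projector onto $\mathcal W_k\ominus\mathcal W_{k-1}$. The map
$$R=\sum_{k=1}^{\mu-1}M_k^\dagger\Pi_k$$
is defined on $\mathcal W_{\mu-1}$, which consists of all $\mathbb R^{n-m}$-valued polynomials of degree less than $\mu$. Put $Xx=\operatorname{st}(\xi_j(x))$, where
$$\begin{aligned}\xi_0(x)&=x+R(Hx)-sR(Ex),\\ \xi_j(x)&=R(s^jHx)-sR(s^{j-1}Hx),\qquad1\le j<\mu.\end{aligned}\tag{5}$$

**(c)** By (1), $\Sigma_d=\bigoplus_{l_\nu<\mu}J_{l_\nu+1}$. For a state $w=(w_{\nu,j})$ of $\Sigma_d$ and $0\le j\le\mu$, write
$$w_j=\sum_{\nu:\,j\le l_\nu<\mu}w_{\nu,j}\,q_\nu\in\mathcal Z_{\mu-1}\ominus\mathcal Z_{j-1}.$$
In particular, $w_\mu=0$. Put
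$$Kw=\operatorname{st}(w_{j+1}-sw_j),\qquad T=\begin{bmatrix}X&\|X\|K\end{bmatrix}.$$

Formula (5) uses the commutator of a Toeplitz inverse with the shift, an idea that goes back to Gohberg and Semencul (1972). Here the matrices $M_k$ may be rank deficient, so $R$ is assembled from all horizons. The lower bound rests on an auxiliary lemma.

**Lemma 3.** *Every lifting of $\Sigma$ has cost at least $\tau/\mu$.*

**Proof.** See the appendix. ∎

**Proof of Theorem 2.** The lower bound follows from (3) and Lemma 3. For the upper bound, we treat $Y$, $X$, $K$ and $T$ in turn.

*The map $Y$.* It is a morphism by Fact 1. The vectors $q_\nu$ with $l_\nu>j$ span $\mathcal Z_\mu\ominus\mathcal Z_j$, and elements of $\mathcal Z_j$ have no $s^j$ term. Therefore
$$\|\operatorname{st}(f_j)\|^2=\sum_j\operatorname{dist}(f_j,\mathcal Z_j)^2,\qquad Y\operatorname{st}(f_j)=\sum_j[f_j]_j,\tag{6}$$
$$\operatorname{st}(f_j)\to\operatorname{st}(f'_j)\iff f_{j+1}-f'_j\in\mathcal Z_{j+1}\ \text{ for }0\le j\le\mu-2.\tag{7}$$
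Every state equals $\operatorname{st}(f_j)$ for some $f_j\perp\mathcal Z_j$. So (6) and the Cauchy–Schwarz inequality give $\|Y\|\le\sqrt\mu$.

*The map $X$.* By construction,
$$(sE-H)R\rho=\rho,\qquad R\mathcal W_k\subseteq\mathcal P_k,\qquad\|R\|\le\sqrt\mu\,\tau.\tag{8}$$
The first two properties show that each $\xi_j(x)$ lies in $\mathcal Z_\mu$.

Let $x\to x'$ and $\rho=(sE-H)x'$. Substituting $Hx=Ex'$ in (5) gives
$$\xi_{j+1}(x)-\xi_j(x')=\begin{cases}R\rho-x',&j=0,\\ R(s^j\rho)-sR(s^{j-1}\rho),&1\le j\le\mu-2.\end{cases}$$
Since $s^j\rho\in\mathcal W_{j+1}$, the right side lies in $\mathcal P_{j+1}$ by (8). It therefore lies in $\mathcal Z_{j+1}$, and $X$ is a morphism by (7).

The sum in (6) telescopes:
$$YXx=\sum_j[\xi_j(x)]_j=x+[R(s^{\mu-1}Hx)]_{\mu-1}=x,$$
because $R$ takes values in $\mathcal P_{\mu-1}$. Moreover $\|E\|,\|H\|\le1$, so
$$\|X\|\le1+2\sqrt\mu\,\|R\|\le(\sqrt2+2\mu)\tau\le3\mu\tau.$$
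Thus $(X,Y)$ is a lifting, and
$$\|X\|\|Y\|\le3\mu^{3/2}\tau.\tag{9}$$

*The map $K$.* A transition $w\to w'$ of $\Sigma_d$ satisfies $w_{j+1}-w'_j\in\mathcal Z_j$ for $0\le j<\mu$. Hence
$$(w_{j+2}-sw_{j+1})-(w'_{j+1}-sw'_j)\in\mathcal Z_{j+1}+s\mathcal Z_j=\mathcal Z_{j+1},$$
and $K$ is a morphism by (7). By (6), $\|K\|\le2$ and
$$YKw=\sum_{j=0}^{\mu-1}\big([w_{j+1}]_j-[w_j]_{j-1}\big)=0.$$

Next we bound $K$ from below, independently of $\tau$. Let $d_j$ be the component of $w_{j+1}-sw_j$ orthogonal to $\mathcal Z_j$. Then $\delta:=\sum_j\|d_j\|\le\sqrt\mu\,\|Kw\|$. Define $v_0=w_0$ and $v_{j+1}=sv_j+d_j$. Multiplication by $s$ is an isometry, so induction gives
$$v_j-w_j\in\mathcal Z_{j-1},\qquad\|v_j-s^jw_0\|\le\sum_{i<j}\|d_i\|\le\delta.$$
In particular, $v_\mu$ lies in $\mathcal Z_{\mu-1}$ and shares no power of $s$ with $s^\mu w_0$. Hence $\|w_0\|\le\delta$. Since $w_j\perp\mathcal Z_{j-1}$, we get $\|w_j\|\le\|v_j\|\le2\delta$ for all $j$. Summing the squares gives
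$$\|w\|\le2\mu\|Kw\|.\tag{10}$$

*The map $T$.* It is a morphism $\Sigma\oplus\Sigma_d\to\tilde\Sigma$ with $\|T\|\le\sqrt5\,\|X\|$. By (1), the two systems have the same controllability indices.

If $z=Xx+\|X\|Kw$, then $x=Yz$ and $\|X\|Kw=(I-XY)z$. Every nonzero idempotent $P$ satisfies $\|I-P\|\le\|P\|$ (see Szyld, 2006). Applied to $P=XY$, this gives $\|Kw\|\le\sqrt\mu\,\|z\|$. By (10),
$$\|x\|^2+\|w\|^2\le\mu(1+4\mu^2)\|z\|^2.$$
So $T$ is invertible. As $\mu\ge2$,
$$\kappa(T)\le3\mu\tau\sqrt{5\mu(1+4\mu^2)}\le14\mu^{5/2}\tau.\qquad∎$$

**Example of Theorem 2.** The test systems of Yang and Jones have indices $(5,5,3,2)$. The index $3$ contributes dummy chains of lengths $4,5$, and the index $2$ contributes lengths $3,4,5$. In general there are $m\mu-n$ dummy chains.

### 4.2 Transformation without Dummy Chains

The next theorem limits what dummy chains can gain. Its proof converts any lifting into a Brunovsky transformation of $\Sigma$ itself.

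**Theorem 4.** *From a lifting of cost $c$ one can construct a Brunovsky transformation $T$ of $\Sigma$ with*
$$\kappa(T)\le g\,c^{\,1+\lceil\log_2g\rceil}.$$
*If $\mu_1-\mu_m\le1$, one can achieve $\kappa(T)\le c$.*

**Proof.** Let $k_1<\dots<k_g$ be the distinct indices, with multiplicities $m_1,\dots,m_g$, and put $k_0=0$. Let $X_l$ and $Y_l$ be the rows of $X$ and the columns of $Y$ that belong to chains of length $l$. In any Brunovsky coordinates of $\Sigma$, let $\mathcal F_k$ be the span of the chains of length at most $k$.

By Fact 1, $Y_l$ maps into $\mathcal F_l$ and $X_l$ vanishes on $\mathcal F_{l-1}$. Hence the morphism
$$Q_k=\sum_{l\le k}Y_lX_l$$
is a projector onto $\mathcal F_k$. Both $Q_k$ and $I-Q_k$ have norm at most $c$.

Bisect the integer interval $(0,g]$ recursively, in a tree of depth $t=\lceil\log_2g\rceil$. Attach a pair of morphisms $(L,N)$ to each node, starting with $(I,I)$. When $(a,b]$ is split at $r$, assign
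$$(a,r]:\ (L,\ Q_{k_r}N),\qquad(r,b]:\ \big(L(I-Q_{k_r}),\ N\big).$$
The products $LN$ of the two children add up to that of their parent. At every node $(a,b]$, the map $L$ vanishes on $\mathcal F_{k_a}$ and $N$ maps into $\mathcal F_{k_b}$. The pairs $(L_j,N_j)$ at the leaves $(j-1,j]$ satisfy $\|L_j\|\|N_j\|\le c^t$. Since $\mathcal F_{k_j-1}=\mathcal F_{k_{j-1}}$,
$$I=\sum_jL_jN_j=\sum_jL_j(Q_{k_j}-Q_{k_j-1})N_j=\sum_jL_jY_{k_j}X_{k_j}N_j.\tag{11}$$

By Fact 1, $X_{k_j}$ vanishes on chains shorter than $k_j$ and acts as $\Theta_j\otimes I_{k_j}$ on those of length $k_j$, where $\Theta_j$ has $m_j$ columns. Let the columns of $O_j$ be an orthonormal basis of $\operatorname{range}\Theta_j$, and put
$$T_j=(O_j^\top\otimes I)X_{k_j}N_j,\qquad Z_j=L_jY_{k_j}(O_j\otimes I).$$
Then (11) reads $\sum_jZ_jT_j=I$. So $\operatorname{col}(T_j)$ is an injective morphism into a system with at most $m_j$ chains of each length $k_j$. Counting dimensions shows that it is a Brunovsky transformation. Rescale each $T_j$ to norm one and $Z_j$ inversely. Then $\|Z_j\|\le c^{t+1}$, which gives $\kappa(T)\le g\,c^{t+1}$.

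For $g=1$ this also proves the second claim. Suppose that the distinct indices are $\mu-1$ and $\mu$. Fact 1 gives $X_l=0$ for $l>\mu$ and $Y_l=0$ for $l<\mu-1$, so
$$I=Y_{\mu-1}X_{\mu-1}+Y_\mu X_\mu.$$
Compress the second term with $O_2$ as above. The map $Y_{\mu-1}$ acts as $\Theta\otimes I_{\mu-1}$ into the short chains, where $\Theta$ has $m_1$ rows. Compress the first term with an orthonormal basis of the row space of $\Theta$. Neither term changes. We obtain $T=O^\top X$ and $T^{-1}=YO$ for a matrix $O$ with orthonormal columns, so $\kappa(T)\le c$. ∎

Together with (3), (4) and (9), Theorem 4 has the following consequences.

1. For generic indices, dummy chains gain nothing:
$$\tau/\mu\le\kappa_+=\kappa_\star\le3\mu^{3/2}\tau.$$
2. For arbitrary indices,
$$\tau/\mu\le\kappa_+\le\kappa_\star\le g\,\min\{\kappa_+,\,3\mu^{3/2}\tau\}^{1+\lceil\log_2g\rceil}.$$
3. For a family of systems with bounded $g$, $\kappa_\star$ is polynomially bounded in $n$ if and only if $\tau$ is. For $\kappa_+$, no restriction on $g$ is needed.

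## 5. A separating example

Fix $m\ge5$ and let $0<\varepsilon\le1/2$. Let $S_o$ and $S_e$ be the sums of $e_ke_{k+1}^\top\in\mathbb R^{m\times m}$ over the odd and the even $k\in\{1,\dots,m-1\}$, respectively. Put
$$\Lambda_+=I-\varepsilon S_o^\top,\qquad\Lambda_-=I-\varepsilon S_e^\top.$$

The system $\Sigma_\varepsilon$ consists of $m$ shift registers. Register $i$ has a cell at each integer position $p$ with $|p|<i$, so $n=m^2$. At each step the contents move down one position, input $i$ enters the top of register $i$, and the value leaving its bottom is discarded. The registers are coupled in two places. The vector of $m$ values entering position $0$ is multiplied by $\Lambda_+^{-1}$, and the vector leaving position $0$ is multiplied by $\Lambda_-$.

Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $m$, and $\varepsilon$ is sufficiently small.

**Theorem 5.** *The system $\Sigma_\varepsilon$ is controllable, with indices $2,3,5,7,\dots,2m-3,2m-2$. It satisfies:*

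1. *$\kappa_+\lesssim\varepsilon^{-2}$.*
2. *$\kappa_\star\asymp\varepsilon^{-3}$.*
3. *Every Brunovsky transformation that minimizes $\omega(T)$ to within a factor $2$ has $\kappa(T)\gtrsim\varepsilon^{-(m-1)}$. In suitable input coordinates, the same holds for the objective $\omega(T)\omega(G^{-1})$.*

**Proof.** Put $\gamma=1/\varepsilon$ and $C_0=I$. For $0<p<m$, let $C_{\pm p}$ consist of the last $m-p$ rows of $\Lambda_\pm$. The singular values of all $C_p$ lie in $[1/2,3/2]$.

Given a polynomial $h$ and an integer $r$, let $f_p$ be the part of $[h]_{r+p}$ stored at position $p$. The trajectory equations couple only parts with the same $r$. They say that $f_{\pm1}=C_{\pm1}f_0$ and that, for $p\ge1$, $f_{\pm(p+1)}$ is $f_{\pm p}$ with its first entry deleted. Equivalently,
$$f_p=C_pf_0\quad\text{for all }|p|<m.\tag{12}$$
Allowing negative powers of $s$, the rest-to-rest trajectories are therefore $\Psi(s)w(s)$, where $\Psi(s)=\operatorname{col}(s^pC_p)$ and $w$ is a Laurent polynomial.

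*Controllability indices.* Let $\mathcal E_l=\operatorname{span}(e_1,\dots,e_l)$, $\mathcal V_p=\ker C_p$ and $\mathcal V_{\pm m}=\mathbb R^m$. For $0<l=|p|<m$,
$$\mathcal V_p=\begin{cases}\mathcal E_{l-1}+\operatorname{span}(e_l+\varepsilon e_{l+1}),&p>0\text{ odd, or }p<0\text{ even},\\ \mathcal E_l,&\text{otherwise.}\end{cases}\tag{13}$$

Let $U=[u_1\ \cdots\ u_m]$ be any unit upper triangular matrix whose superdiagonal entries all equal $\gamma$. By (13), each $\mathcal V_p$ is spanned by columns of $U$. So for each $p$ the nonzero vectors $C_pu_k$ form a basis at position $p$. The intervals $I_k=\{p:|p|<m,\ C_pu_k\ne0\}$ are
$$I_1=[0,1],\qquad I_k=\begin{cases}[-k,k-2]\cap(-m,m),&k\text{ even},\\ [2-k,k]\cap(-m,m),&k\ge3\text{ odd}.\end{cases}$$

For nonzero scalars $d_k$, form the matrix whose columns are the vectors $d_kC_pu_k$, $p\in I_k$, placed at position $p$. By Fact 1, it is an invertible morphism $\bigoplus_kJ_{|I_k|}\to\Sigma_\varepsilon$. Its inverse $T_{U,d}$ is a Brunovsky transformation, and the indices are the numbers $|I_k|$, as claimed.

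Row $(k,p)$ of $T_{U,d}$ is the functional $\phi$ at position $p$ with $\phi C_p=d_k^{-1}e_k^\top U^{-1}$. Hence
$$\|T_{U,d}^{-1}\|\lesssim\max_k|d_k|\|u_k\|,\qquad\|T_{U,d}\|\lesssim\max_k\frac{\|e_k^\top U^{-1}\|}{|d_k|}.\tag{14}$$

*Claim 1.* By (13), the spaces $\mathcal V_i$ and $\mathcal V_{-j}$, $1\le i,j\le m$, are nested except in two cases. If $i=j<m$, they have one nonzero principal angle, of order $\varepsilon$. If $|i-j|=1$ and both are of the first kind in (13), they have one nonzero principal angle, of order $\varepsilon^2$. In all cases,
$$\operatorname{dist}(w,\mathcal V_i\cap\mathcal V_{-j})\lesssim\gamma^2\big(\operatorname{dist}(w,\mathcal V_i)+\operatorname{dist}(w,\mathcal V_{-j})\big).\tag{15}$$

Let $h\in\mathcal P_k$, $k<\mu$, have defect $\delta$, and fix $r$. The equations leading to (12) have bounded coefficients, so $\|f_p-C_pf_0\|\lesssim\delta$. Also $f_p=0$ outside the window $0\le r+p<k$.

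If the window does not contain $p=0$, then every $f_p$ is $O(\delta)$, and we replace it by zero. Otherwise the window meets $(-m,m)$ in an interval $(-j,i)$, and $f_0$ lies within $O(\delta)$ of both $\mathcal V_i$ and $\mathcal V_{-j}$. By (15), it lies within $O(\gamma^2\delta)$ of some $w$ in their intersection, and we replace $f_p$ by $C_pw$.

Doing this for all $r$ gives an element of $\mathcal Z_k$ within $O(\gamma^2\delta)$ of $h$. Thus $\tau\lesssim\gamma^2$, and Theorem 2 gives the claim.

*Claim 2.* For the upper bound, take
$$U=(I+\gamma S_o)(I+\gamma S_e),\qquad U^{-1}=(I-\gamma S_e)(I-\gamma S_o).$$
Entries of size $\gamma^2$ occur only in odd columns of $U$ and even rows of $U^{-1}$. All other entries are $O(\gamma)$. With $d_k=1/\|u_k\|$, (14) gives $\kappa(T_{U,d})\lesssim\gamma^3$.

For the lower bound, fix $U_0=I+\gamma(S_o+S_e)$ and $T_0=T_{U_0,\mathbf 1}$. Let $T$ be any Brunovsky transformation, and put $\Psi_b(s)=\operatorname{blkdiag}\big(\operatorname{col}(s^p)_{p\in I_k}\big)$. Fact 1, applied to the automorphism $T_0T^{-1}$, gives
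$$T^{-1}\Psi_b(s)=\Psi(s)U_0V(s),\tag{16}$$
where $V_{lk}$ contains only powers $s^t$ with $I_l+t\subseteq I_k$. The lengths $|I_k|$ increase strictly. So $V$ is upper triangular with constant nonzero diagonal entries $d_k$, and
$$|\det T|=|\det T_0|\prod_k|d_k|^{-|I_k|}.\tag{17}$$

Write $U_0V(s)=W(s)\operatorname{diag}(d_k)$ with $W$ unit upper triangular, and let
$$a_k=\max_{|s|=1}\|W(s)e_k\|,\qquad b_k=\max_{|s|=1}\|e_k^\top W(s)^{-1}\|.$$
On the unit circle, all singular values of $\Psi$ and $\Psi_b$ are $\asymp1$. Hence (16) implies
$$\|T^{-1}\|\gtrsim|d_k|a_k,\qquad\|T\|\gtrsim b_k/|d_k|,\qquad\kappa(T)\gtrsim a_kb_k.\tag{18}$$

Since $I_{k-1}\not\subseteq I_k$, the exponents allowed in $V_{k-1,k}$ form an interval that omits $0$. So $W_{k-1,k}$ is a polynomial in $s$ or in $s^{-1}$ with constant term $\gamma$. By Jensen's formula, the mean of $\log|W_{k-1,k}|$ on the unit circle is at least $\log\gamma$. Consequently, any product of $j$ superdiagonal entries of $W$ has modulus at least $\gamma^j$ somewhere on the circle.

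In particular, $a_k\ge\gamma$ for $k>1$ and $b_k\ge\gamma$ for $k<m$. The identity
$$W_{24}+(W^{-1})_{24}=W_{23}W_{34}$$
also gives $a_4+b_2\ge\gamma^2$. Since $m\ge5$, it follows that $a_4b_4+a_2b_2\ge\gamma^3$. By (18), $\kappa(T)\gtrsim\gamma^3$.

*Claim 3.* We have $\omega(T)\asymp\|T\|\,|\det T|^{-1/n}$. By (17) and (18),
$$\omega(T)\gtrsim|\det T_0|^{-1/n}\prod_kb_k^{|I_k|/n},$$
where $b_k\ge\gamma$ for $k<m$ and $b_m=1$.

Let $T_1=T_{U,d}$ with $U=(I-\gamma S_o-\gamma S_e)^{-1}$ and $d=(\gamma,\dots,\gamma,1)$. By (14), $\|T_1\|\lesssim1$, so
$$\omega(T_1)\lesssim|\det T_0|^{-1/n}\prod_{k<m}\gamma^{|I_k|/n}.$$
Thus $\omega(T)\le2\omega(T_1)$ forces $b_k\lesssim\gamma$ for every $k$. Expanding $W=\sum_{j<m}(I-W^{-1})^j$ then gives, on the unit circle,
$$W_{1m}=W_{12}W_{23}\cdots W_{m-1,m}+O(\gamma^{m-2}).$$
Hence $\kappa(T)\gtrsim a_mb_m\gtrsim\gamma^{m-1}$.

Finally, choose input coordinates in which $T_1$ has $G=I$. This does not change the set of Brunovsky transformations. Since $\omega\ge1$, any $T$ that minimizes $\omega(T)\omega(G^{-1})$ to within a factor $2$ satisfies $\omega(T)\le2\omega(T_1)$. ∎

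For $m=5$, the system has 25 states. Its best transformation has condition number of order $\varepsilon^{-3}$, and an $\omega(T)$-optimal one has at least order $\varepsilon^{-4}$. The construction of Theorem 2 gives $O(\varepsilon^{-2})$.

## 6. Conclusion

Decoupled dummy integrators can improve the best conditioning of a Brunovsky transformation by an unbounded factor, although never for generic indices. With them, the optimum equals $\tau$ up to powers of $\mu$, and this order is attained using orthonormal bases and pseudoinverses alone.

The exact size of the largest possible gain is not settled here. For $g\ge5$, consider the best exponent $\theta$ in a bound $\kappa_\star\le C(n)\kappa_+^{\theta}$. Our results place it between $3/2$ and $1+\lceil\log_2g\rceil$. We have not optimized the powers of $\mu$ or the number of dummy chains. All statements assume exact arithmetic and exact rank decisions, and a rounding error analysis of steps (a–c) remains to be done.

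## References

Brunovský, P. (1970). A classification of linear controllable systems. *Kybernetika*, 6, 173–188.

Demmel, J. (1983). The condition number of equivalence transformations that block diagonalize matrix pencils. *SIAM J. Numer. Anal.*, 20, 599–610.

Doğan, M.L., Ergür, A., and Tsigaridas, E. (2025). Optimal preconditioning is a geodesically convex optimization problem. arXiv:2512.06618.

Forney, G.D. (1975). Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control*, 13, 493–520.

Gohberg, I. and Semencul, A. (1972). On the inversion of finite Toeplitz matrices and their continuous analogs. *Mat. Issled.*, 7(2).

Ikeda, M., Šiljak, D.D., and White, D.E. (1984). An inclusion principle for dynamic systems. *IEEE Trans. Automat. Control*, 29, 244–249.

Kwon, H.-K. and Treil, S. (2009). Similarity of operators and geometry of eigenvector bundles. *Publ. Mat.*, 53. arXiv:0712.0114.

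Mehrmann, V. and Xu, H. (1997). An analysis of the pole placement problem II. The multi-input case. *Electron. Trans. Numer. Anal.*, 5, 77–97.

Pełczyński, A. (1971). Any separable Banach space with the bounded approximation property is a complemented subspace of a Banach space with a basis. *Studia Math.*, 40, 239–243.

Szarek, S.J. (1987). A Banach space without a basis which has the bounded approximation property. *Acta Math.*, 159, 81–98.

Szyld, D.B. (2006). The many proofs of an identity on the norm of oblique projections. *Numer. Algorithms*, 42, 309–323.

Van Dooren, P. and Dopico, F.M. (2018). Robustness and perturbations of minimal bases. *Linear Algebra Appl.*, 542. arXiv:1612.03793.

Williams, L.R. (1976). Similarity invariants for a class of nilpotent operators. *Acta Sci. Math. (Szeged)*, 38.

Yang, S. and Jones, C.N. (2025). Numerically reliable Brunovsky transformations. arXiv:2512.05910.

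Yang, S., Ohtsuka, T., and Jones, C.N. (2025). Brunovsky Riccati recursion for linear model predictive control. *American Control Conference*.

## Appendix A. Proof of Lemma 3

Let $(X,Y)$ be a lifting, $k<\mu$ and $h\in\mathcal P_k$. Since $X$ sends transitions to transitions, $f=Xh$ has defect $\delta\le\|X\|\|M_kh\|$ in $\tilde\Sigma$.

Within a chain of length $l$, write $f_{j,i}$ for coordinate $i$ of $[f]_j$. Then $2\delta^2$ is the sum, over all chains, of
$$(f_{j-1,i}-f_{j,i+1})^2,\qquad0\le j\le k,\quad0\le i\le l-2.$$
These differences join the entries with a common value of $j-i$ into disjoint paths. Each path has at most $k$ entries with $0\le j<k$. It may also end in entries with $j=-1$ or $j=k$, which are zero.

On each path choose a reference end, taking one with $j\in\{-1,k\}$ if possible. Overwrite the path with the reference value. The result is a rest-to-rest trajectory $\tilde f$ of $\tilde\Sigma$ of degree less than $k$.

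Let $d$ be the vector of differences along a path. An entry $q$ steps from the reference changes by at most $\sqrt q\,\|d\|$, and only entries with $q\le k$ change. Summing over $q$ and over all paths gives
$$\|f-\tilde f\|^2\le\frac{k(k+1)}2\cdot2\delta^2\le\mu^2\delta^2.$$
Finally, $Y\tilde f\in\mathcal Z_k$ and $Yf=h$. Therefore
$$\operatorname{dist}(h,\mathcal Z_k)\le\mu\|X\|\|Y\|\,\|M_kh\|,$$
which proves $\tau\le\mu\|X\|\|Y\|$. ∎
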